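# Unified Variance Estimation for Mantel-Haenszel and Other Stable Statistics under I.I.D. Sampling with Any Number of Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance estimators for stratified analyses have been derived one statistic and one asymptotic regime at a time. We show that this is unnecessary when patients are independent and identically distributed. A single resampling formula consistently estimates the normalized variance of every statistic that satisfies moment bounds on its first and second deletion differences. The consistency is uniform over the number of strata, their probabilities and their effect heterogeneity, at a logarithmic rate. The class includes the Mantel-Haenszel (MH), van Elteren, post-stratification (under positivity) and untied stratified log-rank statistics.

For sums of smooth scores of $K\le n$ tables of fixed dimension, we determine the best possible accuracy. For the hardest score, the minimax error is $n^{-1/2}+K^{3/4}/n$ up to logarithmic factors. For the scores that define the MH risk difference, risk ratio and odds ratio, we give a closed-form estimator with error $O(n^{-1/2})$ and no condition on the strata. Under nondegeneracy conditions, the resulting Wald intervals are uniformly valid for the population counterpart of each estimator.

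## 1 Introduction

The methods of Mantel and Haenszel (1959) can be applied to a few large tables or to many small ones. Finding standard errors with the same range took much longer. For the odds ratio, Hauck (1979) treated large strata, Breslow (1981) treated sparse strata, and Robins, Breslow and Greenland (1986) found one formula for both. Greenland and Robins (1985) and Sato (1989) did the corresponding work for the risk ratio and the risk difference. All of these formulas were derived under a common effect across strata.

Noma and Nagashima (2016) and Qiu et al. (2024) dropped that assumption. Qiu et al. model a trial as an independent and identically distributed (i.i.d.) sample of patients. They give unified variance estimators for the MH risk difference and the post-stratification (PS) estimator, and the former is now in trial software (Bannick et al. 2026).

Their theory has three limits.

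- Each stratum must either have bounded size or contain a fixed fraction of the trial.
- Strata with a single patient in an arm must be negligible. Under simple randomization with equally likely strata of fixed expected size, this condition fails (Section 5).
- Each statistic needs its own derivation. The risk ratio, the odds ratio and categorical outcomes are left open.

The second limit looks fundamental. With fixed table margins and heterogeneous effects, an arm with one patient leaves the variance unidentified. Work on finely stratified designs therefore settles for conservative estimators (Imai 2008; Fogarty 2018; Bai et al. 2026).

This article asks which stratified statistics have a variance estimator that works for every stratification, and how accurate it can be. We keep the i.i.d. model, in which stratum sizes are random. That randomness is enough to remove the obstruction.

Theorem 1 gives one formula, which does not use the stratum structure, that is uniformly consistent for all statistics satisfying a second-order stability condition. Theorem 2 finds the minimax rate, up to logarithms, for the hardest smooth score of tables of fixed dimension. The rate is parametric up to about $n^{2/3}$ strata and then slows to about $n^{-1/4}$. Theorem 3 shows that MH statistics are easier than this worst case: a short formula attains the parametric rate for every stratification. To our knowledge, no earlier result gives any of these guarantees under unrestricted heterogeneity.

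The proofs connect variance estimation with the unseen species problem of Good and Toulmin (1956). From that literature we borrow Chebyshev extrapolation (Wu and Yang 2019) and the complex-analytic and Laguerre methods of Orlitsky, Suresh and Wu (2016) and Polyanskiy and Wu (2019). The exponent $1/4$ is the one that Polyanskiy and Wu obtain for extrapolating a species count to four times the sample size. We show that it also governs variance estimation for smooth table scores.

Section 2 gives the setup and reviews existing methods. Section 3 states the main results. Section 4 covers confidence intervals, further statistics and the need for the assumptions. Section 5 works out an example, and Section 6 concludes. Proofs are in the Supplement.

## 2 Setup and Review

### 2.1 Setup

We observe i.i.d. records $O_i=(Z_i,X_i)$, $i=1,\dots,n$, with law $P$. The stratum label is $Z_i\in\{1,\dots,K\}$, and $X_i$ contains the remaining data. In a trial with a binary outcome, $X_i=(A_i,Y_i)$ records treatment and response. Both $K$ and $P$ may change with $n$.

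Write $\rho_k=P(Z=k)$ and $\bar K=\min(K,n)$. Let $\mathbf X_k$ be the sample in stratum $k$ and $n_k$ its size. We write $\|\cdot\|_p$ for the $L^p$ norm.

A *statistic* $T$ is a symmetric function of samples of any size, scaled like a sum. Put $T_l=T(O_1,\dots,O_l)$. The quantity to be estimated is
$$V=\operatorname{var}(T_n).$$
For distinct members $i,j$ of a sample $x$, the deletion differences are
$$D_iT=T(x)-T(x_{-i}),\qquad D_{ij}T=T(x)-T(x_{-i})-T(x_{-j})+T(x_{-ij}).$$
A *stratified statistic* has the form $T=\sum_k\phi(\mathbf X_k)$ for a known *score* $\phi$ with $\phi(\emptyset)=0$.

### 2.2 Review: MH estimators

Call a score *MH-type* if
$$\phi(x_1,\dots,x_m)=\frac1m\sum_{i\ne j}\kappa(x_i,x_j)\tag{1}$$
for a symmetric kernel with $|\kappa|\le1$. Each MH estimator is a ratio of two stratified statistics with such scores. For $x=(a,y)$ and $x'=(a',y')$, the kernels are the symmetrizations of the following functions.

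| Estimator | Numerator $\kappa_1$ | Denominator $\kappa_0$ |
|---|---|---|
| Risk difference | $a(1-a')(y-y')$ | $a(1-a')$ |
| Risk ratio | $a(1-a')y$ | $a(1-a')y'$ |
| Odds ratio | $a(1-a')y(1-y')$ | $a(1-a')(1-y)y'$ |

### 2.3 Review: resampling

The jackknife variance estimator, up to a factor tending to one, is
$$\hat V_{\rm jack}=\sum_i(D_iT_n)^2-\frac1n\Big(\sum_iD_iT_n\Big)^2 .$$
It overcounts interactions between patients (Efron and Stein 1981). In sparse strata, these interactions carry a fixed share of the variance.

Iterated jackknives give alternating bounds on the variance (Houdré 1997). Corrections are known for special forms, such as U-statistics of order at most $n/2$ (Wang and Lindsay 2014) and quadratic forms in linear models (Kline, Saggio and Sølvsten 2020). Subsampling with $o(n)$ patients (Politis and Romano 1994) changes the number of patients per stratum, and hence the regime.

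## 3 Main results

### 3.1 Two stability conditions

We state conditions on the statistic in place of asymptotic regimes. The constant 1 in each can be replaced by any fixed constant by rescaling $T$.

**Assumption 1 (Stable statistic).** For every integer $l$ with $n/2\le l\le n$,
$$\|D_1T_l\|_4\le1,\qquad \Big\|\sum_{j=2}^l|D_{1j}T_l|\Big\|_4\le1 .$$

**Assumption 2 (Smooth score).** The statistic is stratified, and on every sample of size $m$ its score satisfies $|D_i\phi|\le1$ and $|D_{ij}\phi|\le1/m$.

Assumption 1 allows a patient to interact strongly with a few others, as in a small stratum, or weakly with many, as in a large one. Related conditions are used for normal approximation (Chatterjee 2008; Last, Peccati and Schulte 2016).

Assumption 2 implies Assumption 1 for every $P$. Up to scaling, it holds for all MH-type scores. It also holds for $m\,g(\text{cell proportions})$ whenever $g$ is twice continuously differentiable on the closed simplex. See Section S1.

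### 3.2 One estimator for all stable statistics

The variance is half the mean squared difference between the values of $T$ on two independent samples. Two nearly full subsamples of one trial must overlap almost completely. We measure their mean squared difference at several overlaps and extrapolate to zero overlap.

Choose an integer $R\ge1$ and a number $\beta>0$. Put $d=\lceil2nR\beta\rceil$ and $n'=n-d$. For $0\le s\le d$, let $\hat\Psi(s)$ be the average of $\{T(S)-T(S')\}^2/2$ over all pairs of subsamples with $|S|=|S'|=n'$ and $|S\setminus S'|=s$.

With $\mathsf C_R$ the Chebyshev polynomial of the first kind, define $q_0,\dots,q_R$ by
$$Q(y)=\sum_{j=0}^Rq_jy^j=\frac{\mathsf C_R\{2y/(1-\beta)-1\}}{\mathsf C_R\{(1+\beta)/(1-\beta)\}} .$$
Let $B_j\sim{\rm Binom}\{n',1-(1-\beta)^j\}$. The *overlap estimator* is
$$\hat V=\sum_{j=1}^Rq_j\sum_{s=0}^d\Pr\{\min(B_j,d)=s\}\,\hat\Psi(s).\tag{2}$$
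The weights do not depend on $T$ or $P$.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) If $n\ge4$ and $n^{-3/4}\le R\beta\le1/8$, then, for an absolute constant $C$,*
$$\frac{\|\hat V-V\|_2}{n}\le C\left\{(R\beta)^{1/3}+e^{-2R\sqrt\beta}+7^Rn^{-1/4}\right\}.$$
*With $R=\lceil(\log n)/16\rceil$ and $\beta=R^{-3/2}/8$, the error is $O\{(\log n)^{-1/6}\}$, uniformly over all sample spaces, laws and statistics satisfying the assumption.*

*(b) Along any sequence of such laws and statistics with $V/n^{3/4}\to\infty$, we have $(T_n-ET_n)/\sqrt V\xrightarrow{d}N(0,1)$.*

The three terms in (a) come from deleting $d$ patients, from extrapolation bias, and from sampling noise. The statistic need not be asymptotically linear or additive over strata.

### 3.3 The minimax rate for tables

Now let $X$ take $J$ values, so that each stratum is a table with $J$ cells. For $2\times2$ tables, $J=4$. Define
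$$\mathcal R_{n,K}(\phi)=\inf_{\tilde V}\ \sup_P\ \frac{\|\tilde V-V\|_2}{n}.$$
The infimum is over all estimators, and the supremum is over all laws with at most $K$ strata.

**Theorem 2.** *Fix $J\ge2$ and put $\ell=\log(2\bar K)$. There are constants $c,C>0$, depending only on $J$, for which the following hold for all $n\ge2$ and $K\ge1$.*

*(a) Every score satisfying Assumption 2 has*
$$\mathcal R_{n,K}(\phi)\le C\Big(\frac1{\sqrt n}+\frac{\bar K^{3/4}}n\,\ell^{4J+9}\Big).$$

*(b) One fixed score $\phi^*$ satisfying Assumption 2 has*
$$\mathcal R_{n,K}(\phi^*)\ge c\Big(\frac1{\sqrt n}+\frac{\bar K^{3/4}}n\,\ell^{-4}\Big).$$

The estimator in (a) subtracts an explicit correction for each table from the jackknife. With no restriction on $K$, the optimal rate for the hardest score is $n^{-1/4}$ up to logarithms. The difficult strata in (b) have expected size of order $\log\bar K$, so they belong to neither classical regime.

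### 3.4 A closed form for MH-type scores

In stratum $k$, let $U_k$ be the average of $\kappa(X_i,X_j)$ over distinct pairs. Let $U_k^{(2)}$ be the average of $\kappa(X_i,X_j)\kappa(X_{i'},X_{j'})$ over distinct quadruples. Define
$$\hat V_{\rm MH}=\sum_k\phi(\mathbf X_k)^2-\sum_{k:\,n_k\ge4}\{n_k^2-3n_k+1+(-1)^{n_k}\}\,U^{(2)}_k-\frac1n\Big(\sum_{k:\,n_k\ge2}n_kU_k\Big)^2.\tag{3}$$
Identity (S7) computes $U_k^{(2)}$ from sums over pairs.

**Theorem 3.** *There is an absolute constant $C$ such that, for every MH-type score, every $n\ge2$, every $K$ and every $P$,*
$$\frac{\|\hat V_{\rm MH}-V\|_2}{n}\le\frac C{\sqrt n}.$$

Any number of strata may have empty or singleton arms. Effects may vary arbitrarily, and allocation probabilities may be unknown and differ between strata.

The alternating sign in (3) reflects the link with species estimation. For $\kappa\equiv1$, the statistic is $n$ minus the number of occupied strata. If $f_m$ strata have size $m$, then (3) becomes $f_1-f_2+f_3-\cdots-f_1^2/n$. This is the Good–Toulmin series with a correction for fixed $n$.

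## 4 Extensions

### 4.1 Wald intervals

Let $T$ be a vector of a fixed number of statistics. Put $\hat\theta=f(T_n/n)$ and $\theta_n=f(ET_n/n)$.

**Corollary 1.** *Consider any sequence of laws and stratifications such that:*

*(i) each component of $T$ satisfies Assumption 1 up to a fixed constant;*

*(ii) $ET_n/n$ stays in a compact subset of an open set on which $f$ is continuously differentiable;*

*(iii) $\liminf n^{-1}\operatorname{var}\{\nabla f(ET_n/n)^\top T_n\}>0$.*

*Compute (2), with the tuning in Theorem 1, for the statistic $\hat g^\top T$, holding $\hat g=\nabla f(T_n/n)$ fixed. Then*
$$n(\hat\theta-\theta_n)/\sqrt{\hat V}\xrightarrow{d}N(0,1).$$
*For MH-type components, (3) can replace (2).*

For an MH estimator, one applies (3) to the kernel $\kappa_1-\hat\theta\kappa_0$ and divides by the squared MH denominator. Both variance estimators can be negative in small samples. Under these conditions, the probability of that tends to zero.

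The target $\theta_n$ equals the common effect when there is one. For the risk difference under simple randomization, with stratum effects $\delta_k$ and average treatment effect $\delta_{\rm ATE}=\sum_k\rho_k\delta_k$,
$$\theta_n=\frac{\sum_k\omega_k\delta_k}{\sum_k\omega_k},\qquad\omega_k=E(n_k-1)_+=n\rho_k-\Pr(n_k\ge1).$$
The interval is therefore also valid for $\delta_{\rm ATE}$ if $\sum_k\Pr(n_k\ge1)(\delta_k-\delta_{\rm ATE})=o(\sqrt n)$. This corresponds to the bias condition in Theorem 2 of Qiu et al. (2024).

### 4.2 Other stratified statistics

Section S1 verifies Assumption 1, with constants free of the stratification, for three further statistics:

- the van Elteren statistic;
- $n$ times the PS estimator, for binary outcomes and allocation probabilities bounded away from 0 and 1;
- the stratified log-rank numerator, for continuously distributed observed times.

Formula (2) applies to each without a new variance calculation.

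### 4.3 Why the assumptions are needed

The results do not extend to fixed stratum sizes. Consider the MH risk difference numerator for $K$ matched pairs. If all response probabilities equal $1/2$, its variance is $K/8$. If they are drawn independently and uniformly from $\{1/4,3/4\}$, its variance given them is $3K/32$. The data have the same marginal law in both cases.

A bound on first differences alone is also insufficient. Take $T=\{\sum_i(Y_i-1/2)\}_+$ with binary $Y_i$. The response probabilities $1/2$ and $1/2+n^{-1/2}$ give contiguous laws but different limits of $V/n$. Hence no estimator is uniformly consistent.

## 5 An analytic example

Take $K$ equally likely strata with $n/K\to\lambda\in(0,\infty)$, and let $A$ and $Y$ be independent fair coins. The MH risk difference numerator has score $\phi=\sum_i(A_i-\bar A)(Y_i-\bar Y)$.

In a stratum of size $m\ge2$, this score has mean zero and variance $(m-1)/16$. Its deletion difference is
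$$D_i\phi=\frac{m-1}m(A_i-\bar A_{-i})(Y_i-\bar Y_{-i}),$$
with mean zero and second moment $1/16$. The jackknife concentrates by Step 1 of Lemma S2, so
$$\frac{\hat V_{\rm jack}}V\xrightarrow{p}\frac{\lambda(1-e^{-\lambda})}{\lambda-1+e^{-\lambda}} .$$
The limiting fraction of strata with a singleton arm is $1-(1-\lambda e^{-\lambda/2}/2)^2$.

| Patients per stratum, $\lambda$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Fraction with a singleton arm | 0.51 | 0.60 | 0.47 | 0.14 |
| Limit of $\hat V_{\rm jack}/V$ | 1.72 | 1.52 | 1.30 | 1.14 |
| Limit of $\hat V/V$ and $\hat V_{\rm MH}/V$ | 1 | 1 | 1 | 1 |

The ordinary bootstrap also fails for some MH-type scores. With $\kappa\equiv1$ and $K\gg n^2$ equally likely strata, $V/n\to0$. By the classical occupancy formula, the bootstrap variance divided by $n$ tends to $e^{-1}-2e^{-2}$.

## 6 Discussion

For i.i.d. patients, our findings are as follows.

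1. Every stable statistic has a variance estimator that is consistent across all stratifications, and one formula serves them all.
2. For smooth scores of tables of fixed dimension, the worst-case accuracy is $n^{-1/2}+\bar K^{3/4}/n$ up to logarithms.
3. For MH statistics, formula (3) has parametric accuracy without any pooling of small strata.

Formula (3) is the estimator intended for practice. The estimators behind Theorems 1 and 2 establish what is possible. Their constants are not optimized, and we have not assessed any of the three by simulation.

Stratified permuted blocks and minimization violate the i.i.d. model and are not covered. Rare outcomes with $V=o(n)$ fall outside Corollary 1. We do not know whether a logarithmic rate is necessary in Theorem 1.

# Supplement

Constants $C$ may change from line to line. They are absolute, except that they may depend on $J$ for tables and on the quantities named in Section S1.

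We use two forms of the Efron–Stein inequality for a function $F$ of independent variables. First, $\operatorname{var}F\le\frac12\sum_iE(F-F^{(i)})^2$, where $F^{(i)}$ has the $i$th variable resampled. Second, $\operatorname{var}F\le\sum_iE(F-F_i)^2$ for any $F_i$ that do not depend on the $i$th variable.

## S1 Verification of the assumptions

**MH-type scores.** For $m\ge2$, let $U$ be the pair average and $r_i=(m-1)^{-1}\sum_{j\ne i}\kappa(x_i,x_j)$. Then $\phi(x)=(m-1)U$ and $\phi(x_{-i})=mU-2r_i$, so
$$D_i\phi=2r_i-U.\tag{S1}$$
Deleting another patient changes $r_i$ and $U$ by $O(1/m)$. This gives Assumption 2.

**Van Elteren.** The centered score is $\phi-\phi/(m+1)$ for an MH-type $\phi$. The second term has first differences $O(1/m)$, so Assumption 2 holds.

**Smooth functions of proportions.** For a vector of counts $x$ with total $|x|$, the function $|x|g(x/|x|)$ has bounded gradient and Hessian $O(1/|x|)$. The constants depend on $g$.

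**PS.** The score is $m(\bar Y_1-\bar Y_0)$, set to zero if an arm is empty. Let $\nu$ be one plus the smaller arm size. Then $|D_i\phi|\le Cm/\nu$ and $|D_{ij}\phi|\le Cm/\nu^2$. For $\nu\le3$ this follows from $|\phi|\le m$, and otherwise from the product rule. For $N\sim{\rm Binom}(m,\pi)$ we have $E\{m/(1+N)\}^8\le8!/\pi^8$. Assumption 1 follows, with a constant depending on the positivity bound.

**Log-rank.** The score sums, over observed failures, the treatment indicator minus its risk-set average. Let $e_i$ be the size of the risk set at patient $i$'s observed time. An average over $e$ patients has first differences at most $1/e$ and second differences at most $C/e^2$. Hence
$$|D_i\phi|\le1+\log(m/e_i),\qquad|D_{ij}\phi|\le C/\max(e_i,e_j).$$
Thus $\sum_j|D_{ij}\phi|\le C\{1+\log(m/e_i)\}$. Given the stratum labels, $e_i$ is uniform on $\{1,\dots,m\}$, so the fourth moments are bounded.

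## S2 Technical proofs

### S2.1 Proof of Theorem 1(a)

Note that $n'\ge n/2$ and $d/n\le3R\beta$. Efron–Stein gives $\operatorname{var}T_l\le l$ for $n/2\le l\le n$. Put $V'=\operatorname{var}T_{n'}$.

**Step 1: changing the sample size.** For $i\le n'$, let
$$\xi_i=D_iT_n-D_iT_{n'}=\sum_{l=n'+1}^nD_{il}T_l .$$
By exchangeability, $E|D_{il}T_l|\le1/(l-1)$, so $E|\xi_i|\le d/n'$. Also $\|\xi_i\|_4\le2$. Hölder's inequality gives
$$E\xi_i^2\le(E|\xi_i|)^{2/3}(E\xi_i^4)^{1/3}\le C(d/n)^{2/3}.$$
By Efron–Stein, $\operatorname{var}(T_n-T_{n'})\le d+Cn(d/n)^{2/3}$. Therefore
$$|V-V'|\le2\sqrt n\,\{\operatorname{var}(T_n-T_{n'})\}^{1/2}\le Cn(R\beta)^{1/3}.$$

**Step 2: extrapolation bias.** Write $V'=\sum_{r\ge1}W_r$, where $W_r\ge0$ is the variance of the order-$r$ part of the Hoeffding decomposition of $T_{n'}$.

For $0\le s\le n'$, let $\Psi(s)$ be half the mean squared change in $T_{n'}$ when $s$ records are replaced by independent copies. Then $0\le\Psi(s)\le V'$, and $E\hat\Psi(s)=\Psi(s)$ for $s\le d$.

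Replacing each record independently with probability $1-(1-\beta)^j$ gives
$$E\Psi(B_j)=\sum_rW_r(1-y_r^j),\qquad y_r=(1-\beta)^r\in[0,1-\beta].$$
Since $Q(1)=1$,
$$\sum_{j=1}^Rq_jE\Psi(B_j)=V'-\sum_rW_rQ(y_r).$$
On $[0,1-\beta]$,
$$|Q|\le\frac1{\mathsf C_R\{(1+\beta)/(1-\beta)\}}\le2\Big(\frac{1-\sqrt\beta}{1+\sqrt\beta}\Big)^R\le2e^{-2R\sqrt\beta}.$$

The roots of $Q$ are positive, so its coefficients alternate in sign. Using $\mathsf C_R(x)\le(2x)^R$ for $x\ge1$ and $\beta\le1/8$, we get $\sum_j|q_j|=|Q(-1)|\le7^R$.

The mean and variance of $B_j$ are at most $nR\beta$. Hence $\Pr(B_j>d)\le(nR\beta)^{-1}\le n^{-1/4}$. Combining these facts,
$$|E\hat V-V'|\le n\big(2e^{-2R\sqrt\beta}+7^Rn^{-1/4}\big).$$

**Step 3: concentration.** It remains to prove $\operatorname{var}\hat\Psi(s)\le Cn^{3/2}$ for $1\le s\le d$.

Pair patient $l$ with patient $n'+l$, for $l\le s$. For $\sigma\in\{-1,1\}^s$, let $S_\sigma$ contain patients $s+1,\dots,n'$ and the member $l(\sigma)$ of each pair $l$ selected by $\sigma_l$. With $\sigma$ uniform, put
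$$F(\sigma)=T(S_\sigma)-T(S_{-\sigma}),\qquad H=E_\sigma F^2 .$$
Then $\hat\Psi(s)$ is the average of $H/2$ over permutations of the patients. So it suffices to bound $\operatorname{var}H$.

Resample $O_i$, and mark the resulting quantities with primes. Put $e(\sigma)=T(S_\sigma)-T'(S_\sigma)$ and $g=F+F'$. Since $g$ is odd in $\sigma$,
$$H-H'=2E_\sigma(eg)=2\operatorname{cov}_\sigma(e,g).$$

Let $\partial_l$ denote half the difference between the values at $\sigma_l=1$ and $\sigma_l=-1$. Draw $u$ uniformly from $[0,1]$. Obtain $\tilde\sigma$ by keeping each $\sigma_l$ with probability $u$ and redrawing it otherwise. Then
$$\operatorname{cov}_\sigma(e,g)=\sum_lE_{\sigma,\tilde\sigma}\{\partial_le(\sigma)\,\partial_lg(\tilde\sigma)\}.$$
Indeed, in the Walsh expansion, a monomial of degree $r\ge1$ receives weight $\int_0^1ru^{r-1}du=1$ on the right.

If pair $l$ contains $i$, set $a_l(\sigma)=|e(\sigma)|$. Otherwise set
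$$a_l(\sigma)=1(i\in S_\sigma)\{|D_{i,l(\sigma)}T(S_\sigma)|+|D_{i,l(\sigma)}T'(S_\sigma)|\}.$$
We have $e=1(i\in S_\sigma)\{D_iT(S_\sigma)-D_iT'(S_\sigma)\}$. Moreover, $D_iT(S_\sigma)-D_{i,l(\sigma)}T(S_\sigma)$ does not depend on $\sigma_l$ when pair $l$ excludes $i$. In both cases, therefore, $|\partial_le|$ is at most the average of $a_l$ over $\sigma_l$.

The sign $\sigma_l$ is independent of $(\sigma_{-l},\tilde\sigma_{-l})$, and $\partial_lg(\tilde\sigma)$ depends only on $\tilde\sigma_{-l}$. Hence
$$|H-H'|\le2\sum_lE_{\sigma,\tilde\sigma}\{a_l(\sigma)|\partial_lg(\tilde\sigma)|\}\le2E_{\sigma,\tilde\sigma}\Big\{\max_l|\partial_lg(\tilde\sigma)|\sum_la_l(\sigma)\Big\}.$$

For fixed signs, each subsample is i.i.d. of size $n'$. Assumption 1 gives $\|\sum_la_l\|_4\le4$ and $\|\partial_lg\|_4\le4$. The maximum thus has $L^4$ norm at most $4n^{1/4}$, and $\|H-H'\|_2\le32n^{1/4}$.

Efron–Stein now gives $\operatorname{var}H\le Cn^{3/2}$. Consequently $\|\hat V-E\hat V\|_2\le C7^Rn^{3/4}$. ∎

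### S2.2 Proofs of Theorem 1(b) and Corollary 1

Let $\mathcal F_i$ be generated by $O_1,\dots,O_i$. The martingale differences of $T_n$ are
$$M_i=E(D_iT_n\mid\mathcal F_i)-E(D_iT_n\mid\mathcal F_{i-1}).$$
They satisfy $\|M_i\|_4\le2$, so $\|\max_i|M_i|\|_4\le2n^{1/4}$.

For $l\ne i$, the variable $M_i$ differs from a function free of $O_l$ by at most
$$E(|D_{il}T_n|\mid\mathcal F_i)+E(|D_{il}T_n|\mid\mathcal F_{i-1}).$$
For nonnegative $a_i$ and any filtration, $\|\sum_iE(a_i\mid\mathcal F_i)\|_4\le4\|\sum_ia_i\|_4$. This is the dual of Doob's maximal inequality (Burkholder, Davis and Gundy 1972).

Resampling $O_l$ therefore gives $\|\sum_i|M_i-M_i'|\|_4\le20$. It follows that $\|\sum_iM_i^2-\sum_iM_i'^2\|_2\le80n^{1/4}$. By Efron–Stein, $\operatorname{var}(\sum_iM_i^2)\le Cn^{3/2}$.

Since $E\sum_iM_i^2=V$, we obtain $\sum_iM_i^2/V\xrightarrow{p}1$ and $E\max_iM_i^2/V\to0$. These two conditions imply asymptotic normality (McLeish 1974).

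For the corollary, (2) and (3) are quadratic forms in the statistic and the kernel, respectively. By polarization and Theorem 1(a) or Theorem 3, they estimate each entry of $\operatorname{cov}(T_n)$ with error $o_p(n)$. Also $T_n-ET_n=O_p(\sqrt n)$. Apply the delta method, part (b) for $\nabla f(ET_n/n)^\top T$, and Slutsky's lemma. ∎

### S2.3 Reduction to one Poisson stratum

If $N$ is Poisson or binomial with mean $\mu$, then
$$\Pr(|\sqrt N-\sqrt\mu|>t)\le2\min(1,\mu)^2e^{-t^2},\qquad t\ge3.\tag{S2}$$
For $\mu\ge1$, use the Chernoff bound and $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$. For $\mu<1$, use $\Pr(N\ge k)\le\mu^k/k!$.

For a score $f$, put $\Gamma f=\sum_i(D_if)^2$. For an i.i.d. sample $\eta$ of Poisson size, define
$$b(f)=E\,\Gamma f(\eta)-\operatorname{var}f(\eta).$$
For tables $x,z\in\mathbb N^J$, let $|\cdot|$ be the $\ell^1$ norm and $\Delta_j$ the forward difference in cell $j$. Put $\mathrm d(x,z)=\max_j|\sqrt{x_j}-\sqrt{z_j}|$, and use the same formula for nonnegative real vectors.

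**Lemma S1.** *Let $f:\mathbb N^J\to\mathbb R$ satisfy the bounds in Assumption 2. For $z\in\mathbb N^J$, put*
$$f_z(x)=f(x)-f(z)-\sum_j(x_j-z_j)\Delta_jf(z).$$
*Then $b(f_z)=b(f)$, and*
$$f_z(x)^2+\Gamma f_z(x)\le C\{1+\mathrm d(x,z)\}^8 .$$
*In particular, $|b(f)|\le C$.*

*Proof.* The cell counts $N_j$ are independent Poisson variables, with means $\lambda_j$ say. We have
$$E\Gamma f=\sum_j\lambda_jE\{\Delta_jf(N)\}^2,\qquad\operatorname{cov}\{N_j,f(N)\}=\lambda_jE\Delta_jf(N).$$
Hence adding an affine function changes $E\Gamma f$ and $\operatorname{var}f$ by the same amount.

Next, $|\Delta_jf_z(x)|\le4|x-z|/(1+|z|)$. If $|x-z|\le|z|/2$, this follows by summing second differences along a shortest lattice path. Otherwise it follows from $|\Delta_jf_z|\le2$.

Put $\varrho=(1+|x-z|)^2/(1+|z|)$. Then $|f_z|\le4\varrho$ and $\Gamma f_z\le16\varrho(1+\varrho)$. Since $|x_j-z_j|\le\mathrm d\,(2\sqrt{z_j}+\mathrm d)$, we have $\varrho\le C(1+\mathrm d)^4$. For the last claim, take $z=\lfloor\lambda\rfloor$ and use (S2). ∎

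Let $\eta_k$ be a sample of Poisson$(n\rho_k)$ size from the law of $X$ in stratum $k$. Let $b_k$ be the corresponding value of $b(\phi)$. The next lemma holds on any sample space.

**Lemma S2.** *Under Assumption 2, let $c$ be any score with $c(\emptyset)=0$ and $|c|\le B$. Then*
$$\Big\|\hat V_{\rm jack}-\sum_kc(\mathbf X_k)-V-\sum_k\{b_k-Ec(\eta_k)\}\Big\|_2\le C\big(\sqrt n+B\sqrt{\bar K}\big).$$

*Proof.* Discard strata with $\rho_k=0$. Let $h_k(m)=E\{\phi(\mathbf X_k)\mid n_k=m\}$, defined for all $m$ through i.i.d. samples of size $m$. Put $\nabla h(m)=h(m)-h(m-1)$ and $\alpha_k=E\{n_k\nabla h_k(n_k)\}$.

**Step 1: the jackknife.** Deleting a patient changes $\sum_iD_iT$ by at most 2 and $\sum_i(D_iT)^2$ by at most 3. Also $|\sum_iD_iT|\le n$. By Efron–Stein, both $\sum_iD_iT_n$ and $\hat V_{\rm jack}$ have variance at most $Cn$. In particular,
$$E\hat V_{\rm jack}=\sum_kE\Gamma\phi(\mathbf X_k)-\frac1n\Big(\sum_k\alpha_k\Big)^2+O(1).$$

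**Step 2: covariances between strata.** Expand
$$h_k(n_k)=\sum_{S\subseteq\{1,\dots,n\}}a_{k,|S|}\prod_{i\in S}\{1(Z_i=k)-\rho_k\},$$
where $a_{k,1}=\alpha_k/(n\rho_k)$. Strata are independent given the labels. Thus, for $k\ne l$,
$$\operatorname{cov}\{\phi(\mathbf X_k),\phi(\mathbf X_l)\}=\sum_{r\ge1}\binom nra_{k,r}a_{l,r}(-\rho_k\rho_l)^r.\tag{S3}$$
The term $r=1$ equals $-\alpha_k\alpha_l/n$.

Put $o_k=\rho_k/(1-\rho_k)$. Since $\rho_k+\rho_l\le1$, we have $o_ko_l\le1$ and
$$\sum_{k\ne l}o_ko_l\le\sum_{k\ne l}\rho_k\rho_l\Big(\frac1{1-\rho_k}+\frac1{1-\rho_l}\Big)\le2.\tag{S4}$$
By Cauchy–Schwarz, the terms $r\ge2$ in (S3) total at most $o_ko_lw_kw_l$ in absolute value, where
$$w_k^2=\sum_{r\ge2}\binom nra_{k,r}^2\{\rho_k(1-\rho_k)\}^r.$$

Let $\tilde h_k$ be the remainder in Lemma S1 for $f=h_k$, $J=1$ and $z=\lfloor n\rho_k\rfloor$. Affine terms do not affect $w_k$, so $w_k^2\le E\tilde h_k(n_k)^2\le C$. Hence
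$$E\hat V_{\rm jack}-V=\sum_kb_k'+O(1),\qquad b_k'=E\Gamma\phi(\mathbf X_k)-\operatorname{var}\phi(\mathbf X_k)-\alpha_k^2/n .$$

**Step 3: binomial and Poisson sizes.** Fix a stratum and drop its index. For an i.i.d. sample of size $m$, let $\tau(m)=m\operatorname{var}(D_1\phi)-\operatorname{var}\phi$, with $\tau(0)=0$. If $W_r$ are the Hoeffding variances of $\phi$ at this size, then
$$\tau(m)=\sum_r(r-1)W_r+m\operatorname{var}\{E(D_1\phi\mid X_2,\dots,X_m)\}.$$
The first term is at most $\sum_r\binom r2W_r\le\binom m2E(D_{12}\phi)^2\le1/2$. The second is at most 1 by Efron–Stein. So $\tau$ is bounded.

Conditioning on the size gives, with $N$ Poisson,
$$b=E\tau(N)+E\{N\nabla h(N)^2\}-\operatorname{var}h(N).$$
The quantity $b'$ is the same expression with $N$ binomial, minus $[E\{N\nabla h(N)\}]^2/n$.

Both expressions are unchanged when $h$ is replaced by $\tilde h$. For $b$ this is Lemma S1. For $b'$ it follows from the binomial identity $\operatorname{cov}\{N,f(N)\}=(1-\rho)E\{N\nabla f(N)\}$. After the replacement, the extra term in $b'$ is at most $\rho E\{N\nabla\tilde h(N)^2\}\le C\rho$. Also $|b|+|b'|\le C$.

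The ratio of the ${\rm Binom}(n,\rho)$ mass to the Poisson$(n\rho)$ mass at $m\le n$ is
$$(1-\rho)^ne^{n\rho}\prod_{i=0}^{m-1}\frac{1-i/n}{1-\rho}\le\frac1{1-\rho}.\tag{S5}$$
To see this, bound the sum of the positive logarithms in the product by its first term plus the integral over $[0,n\rho]$; see also Dümbgen and Wellner (2020). The total variation distance is thus at most $\rho$. For $\rho\le1/2$, the $\chi^2$ divergence is at most $2\rho$.

Each of $\tau$, $\tilde h$, $\tilde h^2$ and $m\nabla\tilde h(m)^2$ has Poisson second moment at most $Cn\rho$. For $n\rho\ge1$, these moments are bounded, by Lemma S1 and (S2). For $n\rho<1$, the functions vanish at 0 and grow polynomially.

Cauchy–Schwarz now gives $|b-b'|\le C\rho\sqrt n$ when $\rho\le1/2$. At most one stratum has $\rho>1/2$. Therefore $\sum_k|b_k-b_k'|\le C\sqrt n$.

**Step 4: the correction.** By (S5), $\sum_k|Ec(\mathbf X_k)-Ec(\eta_k)|\le2B$.

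Let $s_k^2=\operatorname{var}c(\mathbf X_k)\le B^2\min(1,n\rho_k)$. Expansion (S3), applied to $c$, bounds the absolute covariance of strata $k$ and $l$ by $\sqrt{o_ko_l}\,s_ks_l$. By (S4) and Cauchy–Schwarz,
$$\operatorname{var}\sum_kc(\mathbf X_k)\le3\sum_ks_k^2\le3B^2\bar K .$$
The four steps prove the lemma. ∎

### S2.4 Proof of Theorem 2(a)

Let $N$ have independent Poisson coordinates with mean vector $\lambda\in[0,\infty)^J$. Write $b(\lambda)$ for $b(\phi)$, and put $\lambda_*=\min(1,|\lambda|)$. For each integer $L\ge4$, we construct a function $c$, free of $\lambda$, such that
$$c(0)=0,\qquad|c|\le CL^{4J+8}e^L,\qquad|Ec(N)-b(\lambda)|\le CL^{4J+9}e^{-L}\lambda_*.\tag{S6}$$
The values of $\lambda_*$ sum to at most $\bar K$ over strata. Lemma S2 with $L=\max\{4,\lceil(\log\bar K)/4\rceil\}$ then proves the bound for $\hat V_{\rm jack}-\sum_kc(\mathbf X_k)$.

Put $a=1/L$. Send each patient independently to a pilot table $M$ with probability $a$, and otherwise to a main table $N^\circ$. These are independent Poisson tables with means $a\lambda$ and $(1-a)\lambda$.

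**Step 1: exponentials.** Let $u\in\mathbb C^J$ satisfy $|u_j-2|\le2$ and $u_j\ne0$. Equivalently, $\operatorname{Re}(1/u_j)\ge1/4$. Define
$$v_j(\zeta)=\Big(\frac{1-a}{u_j}+\zeta\Big)^{-1},\qquad F(\zeta)=1-\exp\{-(1-a)\,v(\zeta)\cdot\lambda\}.$$
Then $F(0)=1-e^{-u\cdot\lambda}$. Put $\zeta_-=-1/4+a/2$ and $\zeta_+=1/4+a/4$.

For $\operatorname{Re}\zeta\ge\zeta_-$, we have $\operatorname{Re}(1/v_j)\ge a/4$. So $F$ is analytic there, and $|F|\le4L\lambda_*$.

On $\operatorname{Re}\zeta=\zeta_+$, we have $\operatorname{Re}(1/v_j)\ge1/2$, that is, $|1-v_j|\le1$. On that line,
$$\hat F(\zeta)=1-\prod_j\{1-v_j(\zeta)\}^{N_j^\circ}$$
is unbiased for $F(\zeta)$ and bounded by 2. Cauchy's formula gives
$$F(0)=\frac1{2\pi i}\Big(\int_{\operatorname{Re}\zeta=\zeta_+}-\int_{\operatorname{Re}\zeta=\zeta_-}\Big)F(\zeta)\,e^{4L\zeta+\zeta^2}\,\frac{d\zeta}\zeta .$$
Define
$$\hat e_u(N^\circ)=1-\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\zeta_+}\hat F(\zeta)\,e^{4L\zeta+\zeta^2}\,\frac{d\zeta}\zeta .$$
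The modulus of $e^{4L\zeta}$ is $e^{L+1}$ on the right line and $e^{-L+2}$ on the left. Both lines have $|\zeta|\ge1/8$. Therefore
$$\hat e_u(0)=1,\qquad|\hat e_u|\le Ce^L,\qquad|E\hat e_u-e^{-u\cdot\lambda}|\le CLe^{-L}\lambda_* .$$

**Step 2: a local Fourier expansion.** Put $z=LM$ and
$$g_z(x,y)=\Gamma\phi_z(x)-\tfrac12\{\phi_z(x)-\phi_z(y)\}^2 .$$
Let $N',N''$ be fresh independent Poisson$(\lambda)$ tables. By Lemma S1, $Eg_z(N',N'')=b(\lambda)$ for each fixed $z$.

Let $\mathcal B_z=\{x:\mathrm d(x,z)\le3L\}$. This is a box whose $j$th side has at most $CL(L+\sqrt{z_j})$ points. On $\mathcal B_z^2$ we have $|g_z|\le CL^8$. Define
$$\hat g_z(\omega,\omega')=(2\pi)^{-2J}\sum_{x,y\in\mathcal B_z}g_z(x,y)e^{-i\omega\cdot x-i\omega'\cdot y},\qquad u_j=2-e^{i\omega_j}-e^{i\omega_j'} .$$
The vector $u$ satisfies the condition of Step 1 almost everywhere. Fourier inversion gives
$$E\{(g_z1_{\mathcal B_z^2})(N',N'')\}=\int_{[-\pi,\pi]^{2J}}\hat g_z\,e^{-u\cdot\lambda}.$$

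Let $\Omega_z$ be the set on which $|\omega_j|,|\omega_j'|\le\pi\min(1,4L/\sqrt{z_j})$ for all $j$. In each coordinate, the side of the box times the length of this interval is at most $CL^2$. Hence $\int_{\Omega_z}|\hat g_z|\le CL^{4J+8}$. Set
$$c(N)=E\Big\{\operatorname{Re}\int_{\Omega_z}\hat g_z\,\hat e_u(N^\circ)\ \Big|\ N\Big\},$$
where the expectation is over the random split.

The size bound in (S6) follows at once. If $N=0$, then $z=0$ and no frequency is removed. So $c(0)=g_0(0,0)=0$.

**Step 3: bias.** Let $\mathcal G=\{\mathrm d(z,\lambda)\le2L\}$. Applying (S2) to $M$ with $t=2\sqrt L$ gives $\Pr(\mathcal G^c)\le2J\lambda_*e^{-4L}$. Since $|b|\le C$, this event contributes at most $CL^{4J+8}e^{-3L}\lambda_*$ to the bias.

Now fix a pilot table in $\mathcal G$. There are three errors.

*Restriction to the box.* By (S2), $\Pr(N'\notin\mathcal B_z)\le2J\lambda_*^2e^{-L^2}$. By Lemma S1 and (S2), $\|g_z(N',N'')\|_2\le CL^8$. This error is at most $CL^8e^{-L^2/2}\lambda_*$.

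*Removal of frequencies.* Coordinate $j$ is affected only if $\sqrt{z_j}>4L$. In that case $\lambda_j\ge z_j/4$, so $\lambda_*=1$, and
$$\big|\exp\{\lambda_j(e^{i\omega}-1)\}\big|\le\exp\{-z_j\omega^2/(2\pi^2)\}.$$
The integral of this bound over the removed frequencies is at most $Cz_j^{-1/2}e^{-8L^2}$. In every coordinate, the side of the box times the integral of the modulus over $[-\pi,\pi]$ is at most $CL^2$. A union bound over coordinates gives an error of at most $CL^{4J+8}e^{-8L^2}\lambda_*$.

*Estimation of the exponentials.* By Step 1, this error is at most $CL^{4J+9}e^{-L}\lambda_*$.

Together these bounds prove (S6). ∎

### S2.5 Proof of Theorem 2(b)

Take
$$\phi^*(x)=\frac{x_1}2+\psi(|x|),\qquad\psi(m)=\frac{1(m\text{ is odd})}{4(m+1)}.$$
Its first differences are at most $5/8$. Its second differences at size $m$ have absolute value $1/(2m)$ for even $m$ and $m/\{2(m^2-1)\}$ for odd $m\ge3$. So Assumption 2 holds.

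Let $\tilde V$ be any estimator, and put $\varepsilon=\sup_P\|\tilde V-V\|_2$.

With one stratum and probability $p$ for cell 1, we have $V=np(1-p)/4$. Le Cam's two-point argument, with $p=1/4$ and $p=1/4+1/(8\sqrt n)$, gives $\varepsilon\ge c\sqrt n$. It remains to obtain the second term for large $\bar K$. All limits below are as $\bar K\to\infty$, uniformly in $n\ge\bar K$.

**Step 1: reduction.** For $N\sim$ Poisson$(\lambda)$, we have $E\psi(N)=(1-e^{-\lambda})^2/(8\lambda)$. The linear part of $\phi^*$ does not affect $b$.

Apply Lemma S2 with the bounded correction $c(m)=m\nabla\psi(m)^2-\psi(m)^2$. For this choice, $b-Ec=(E\psi)^2$. Hence $64\{\hat V_{\rm jack}-\sum_kc(n_k)-\tilde V\}$ estimates
$$\Theta=\sum_kH(n\rho_k),\qquad H(\lambda)=\frac{(1-e^{-\lambda})^4}{\lambda^2},$$
with $L^2$ error at most $64\varepsilon+C\sqrt n\le C\varepsilon$.

**Step 2: two priors.** Put $t=\log\bar K$, $a=1/t$ and $k_0=\lfloor\bar K/(12t)\rfloor$. Let
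$$\mathcal J(\mu)=\sum_{j\ge0}\frac{(-t\mu)^j}{(j!)^2}.$$
This is the Bessel function of order zero at $2\sqrt{t\mu}$, so $|\mathcal J|\le1$.

If $\mu$ is gamma with shape $m+1$ and rate $r$, termwise integration and Kummer's transformation give
$$E\mathcal J(\mu)=e^{-t/r}\mathcal L_m(t/r).$$
Here $\mathcal L_m$ is the Laguerre polynomial. It satisfies the classical bound $|\mathcal L_m(x)|\le e^{x/2}$ for $x\ge0$.

Let $G_0$ be gamma with shape 3 and rate $a$. Let $G_1$ have density $(1+\mathcal J/2)/(1+\epsilon_0)$ relative to $G_0$, where the normalizing constant satisfies $|\epsilon_0|\le e^{-t^2/2}$. Both laws have mean $3t+O(te^{-t^2/2})$ and variance $O(t^2)$.

Under hypothesis $h\in\{0,1\}$, draw $\mu_1,\dots,\mu_{k_0}$ independently from $G_h$. Put
$$\mu_0=(1+a)n-3tk_0>0,\qquad\Sigma=\sum_{k=0}^{k_0}\mu_k,\qquad\rho_k=\mu_k/\Sigma .$$
This uses $k_0+1\le K$ strata. Place every patient in cell 1.

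Suppose we observe independent Poisson$(\mu_k)$ counts. Since $\Sigma=(1+a)n+O_p(t\sqrt{k_0})$, their total is at least $n$ with probability tending to one. On that event, $n$ randomly chosen patients form an i.i.d. sample from $(\rho_k)$. The estimator from Step 1 can be applied to them.

**Step 3: the hypotheses are indistinguishable.** Under $G_0$, the posterior of $\mu$ given a count $m$ is gamma with shape $m+3$ and rate $1+a$. The marginal likelihood ratio of that count is therefore
$$\frac{1+\frac12e^{-x}\mathcal L_{m+2}(x)}{1+\epsilon_0},\qquad x=\frac t{1+a}\ge t-1 .$$
This equals $1+O(\bar K^{-1/2})$, uniformly in $m$. The $\chi^2$ divergence between the two laws of the data is at most $(1+C/\bar K)^{k_0}-1$, which tends to zero.

**Step 4: the targets are separated.** Put $s=1/(1+a)$. Both $H(\lambda)$ and $\lambda H'(\lambda)$ are bounded, and $tk_0\le n$. So under hypothesis $h$,
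$$\Theta=k_0E_{G_h}H(s\mu)+O_p(\sqrt{k_0}).$$
The two expectations differ by $\frac12E_{G_0}\{H(s\mu)\mathcal J(\mu)\}+O(|\epsilon_0|)$. The factor $\mu^2$ in the gamma density cancels the denominator of $H$, giving
$$E_{G_0}\{H(s\mu)\mathcal J(\mu)\}=\frac{a^3}{2s^2}\sum_{j=0}^4(-1)^j\binom4j\frac{e^{-t/(a+js)}}{a+js}.$$
In the sum, the term $j=4$ has exact order $e^{-t/4}$, and the others are $O(e^{-t/3})$. The two centers of $\Theta$ therefore differ by
$$\Lambda\ge ck_0t^{-3}\bar K^{-1/4}\ge c'\bar K^{3/4}t^{-4},$$
and $\Lambda/\sqrt{k_0}\to\infty$.

Consider the test that selects the center nearer to the estimate of $\Theta$. By Chebyshev's inequality, its two error probabilities sum to at most $C\varepsilon^2/\Lambda^2+o(1)$. By Step 3, they sum to at least $1-o(1)$. Hence $\varepsilon\ge c\Lambda$. ∎

### S2.6 Proof of Theorem 3

Put $\gamma(m)=m^2-3m+1+(-1)^m$ for $m\ge4$, and $\gamma(m)=0$ otherwise. The same expression takes the values $2,-2,0,0$ at $m=0,1,2,3$. Hence, for $N\sim$ Poisson$(\lambda)$,
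$$E\gamma(N)=(\lambda-1)^2+e^{-2\lambda}+2(\lambda-1)e^{-\lambda}=(\lambda-1+e^{-\lambda})^2 .$$

Let $\vartheta$ be the mean of the kernel in a stratum. Then $E\phi(\eta)=\vartheta(\lambda-1+e^{-\lambda})$. For every size $m\ge4$, the average $U^{(2)}$ has mean $\vartheta^2$. Thus $\gamma U^{(2)}$ is unbiased for $\{E\phi(\eta)\}^2$. The correction
$$c=\Gamma\phi-\phi^2+\gamma(m)U^{(2)}$$
therefore satisfies $Ec(\eta_k)=b_k$ exactly.

By (S1), $\sum_iD_i\phi=mU$ for $m\ge2$. It follows that $\hat V_{\rm MH}=\hat V_{\rm jack}-\sum_kc(\mathbf X_k)$.

It remains to show that $c$ is bounded. This is clear for $m\le3$. For $m\ge4$, inclusion–exclusion gives
$$(m-2)(m-3)U^{(2)}=m(m-1)U^2-\frac{4(m-1)}m\sum_ir_i^2+\frac2{m(m-1)}\sum_{i\ne j}\kappa(x_i,x_j)^2.\tag{S7}$$
Since $\gamma(m)/\{(m-2)(m-3)\}=1+2/m+O(m^{-2})$,
$$\gamma(m)U^{(2)}=(m^2+m)U^2-4\sum_ir_i^2+O(1).$$
Also $\phi^2=(m-1)^2U^2$, and (S1) gives $\Gamma\phi=4\sum_ir_i^2-3mU^2$. The unbounded terms in $c$ cancel, so $|c|\le C$. Lemma S2, applied after rescaling $\phi$, completes the proof. ∎
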